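\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}

\title{Capacity of an Open Set of Diamond Channels\\ with Two Noisy Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\RDC}{R_{\mathrm{DC}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\newenvironment{Pf}{\par\noindent\emph{Proof}: }{\hfill$\square$\par\medskip}

\begin{document}
\maketitle

\begin{abstract}
Kang and Ulukus found the capacity of the diamond channel with orthogonal relay links when one relay observes the channel input without noise. We show that a combination of decode-and-forward (DAF) and compress-and-forward (CAF) remains exactly optimal when both relays are noisy, under three conditions: one relay errs with sufficiently small probability, the channel to the other has positive transition probabilities, and the problem with a noiseless relay is nondegenerate. The two noises may be independent or arbitrarily dependent. When the noisier branch is a binary symmetric channel, we evaluate the Kang--Ulukus capacity explicitly, and we verify nondegeneracy at every pair of link rates where that capacity is below the cut-set bound. This gives the capacity of an open set of binary diamond channels on which the cut-set bound is loose. We do not estimate the size of this set. An example shows that the scheme can be suboptimal when neither relay is nearly noiseless. Our binary inequality also proves a conjecture of Liu, Cuff and Verd\'u on interactive secret key generation from binary symmetric sources.
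\end{abstract}

\newpage
\section{Problem Statement and the Results}
In a diamond channel \cite{Schein}, a transmitter broadcasts to two relays, and the relays report to a receiver. We consider the version in which they report over orthogonal links of rates $R_1$ and $R_2$. Kang and Ulukus \cite{KU} determined its capacity when the second relay observes the input exactly. The first relay should then decode part of the message and compress what remains. Their converse relies on the absence of noise at the second relay, and for two noisy relays the known bounds \cite{WOPS,GLL} do not meet in general. In this paper, we prove a converse that tolerates noise at both relays and is tight on an open set of channels.

Let $p(y,s|x)$ be a memoryless broadcast channel with finite alphabets, where $S$ takes values in the input alphabet $\mathcal X$. The \emph{weak relay} observes $Y$ and the \emph{strong relay} observes $S$. The marginal channels are denoted by $W_p(y|x)$ and $A_p(s|x)$. In a code of length $n$, the transmitter maps a uniformly distributed message to $X^n$, the relays send indices
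\begin{equation}
J=\varphi_1(Y^n),\qquad L=\varphi_2(S^n)
\end{equation}
and the receiver estimates the message from $(J,L)$. A rate $R$ is achievable if there are codes with $e^{nR-o(n)}$ messages, at most $e^{nR_1+o(n)}$ values of $J$, at most $e^{nR_2+o(n)}$ values of $L$, and vanishing average error probability. The capacity $C=C(p,R_1,R_2)$ is the supremum of the achievable rates. Logarithms are natural.

For a joint distribution $p(u,x)p(y,s|x)p(z|u,y)$, define
\begin{equation}
I_1=I(U;Y)+I(X;S|U),\quad I_2=I(U;Y)+I(X;Z|U),\quad I_3=I(Y;Z|X,U)
\end{equation}
and define the DAF-CAF rate
\begin{equation}\label{rdc}
\RDC=\max_{p(u,x),\,p(z|u,y)}\min\{I_1,\ R_2+I_2,\ R_1+R_2-I_3\}.
\end{equation}
By the support lemma \cite{EGK}, it suffices to take $|\mathcal U|\le|\mathcal X|+2$ and $|\mathcal Z|\le|\mathcal Y|+1$. Hence the maximum is attained and is continuous in $(p,R_1,R_2)$.

The channels of \cite{KU} are those of the form $p_W(y,s|x)=W(y|x)\mathbf 1\{s=x\}$, and the result of \cite{KU} is equivalent to $C=\RDC$ for $p=p_W$. That formula was left unevaluated in \cite{KU} even for a binary symmetric channel (BSC). Our first theorem evaluates it. Let $h$ be the binary entropy function, let $r*\delta=r(1-\delta)+(1-r)\delta$, and put
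\begin{equation}
d(r)=h(r*\delta)-h(r).
\end{equation}
For $0<\delta<1/2$, this function decreases strictly from $h(\delta)$ to $0$ on $[0,1/2]$.

\begin{Theo}\label{th1}
Let $W$ be a BSC with crossover probability $\delta\in(0,1/2)$. Then
\begin{equation}\label{closed}
C(p_W,R_1,R_2)=\max_{0\le r\le1/2}\min\Big\{\ln2,\ R_1+R_2,\ R_2+\ln2-h(r*\delta),\ \tfrac{\ln2+R_1+R_2-d(r)}{2}\Big\}.
\end{equation}
This is strictly below the cut-set bound if and only if
\begin{equation}\label{region}
R_1=\ln2-h(r*\delta)+(1-\alpha)d(r),\qquad R_2=h(r*\delta)-\alpha d(r)
\end{equation}
for some $\alpha\in(0,1)$ and $r\in(0,1/2)$. In that case the capacity is $\ln 2-\alpha d(r)$.
\end{Theo}

Our main result for binary channels allows noise at both relays.

\begin{Theo}\label{th2}
Let $W$ be as in Theorem \ref{th1} and let $(R_1,R_2)$ be of the form (\ref{region}). There is an $\epsilon_0>0$, depending on $(\delta,R_1,R_2)$, with the following property. For every binary broadcast channel $p$ whose transition probabilities are within $\epsilon_0$ of those of $p_W$, the capacity equals $\RDC$ and is strictly below the cut-set bound.

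In particular, suppose that the two branches are BSCs with crossover probabilities $\delta$ and $\epsilon<\epsilon_0$, with any dependence between the noises. Then $C$ is the largest $R$ such that
\begin{align}
R&\le\ln2-h(\epsilon)-\alpha\,[h(r_1*\delta)-h(r_1*\epsilon)]\label{b1}\\
R&\le R_2+\ln2-\alpha\,h(r_1*\delta)-(1-\alpha)\,h(r_2*\delta)\label{b2}\\
R&\le R_1+R_2-(1-\alpha)\,d(r_2)\label{b3}
\end{align}
for some $\alpha\in[0,1]$ and $r_1,r_2\in[0,1/2]$.
\end{Theo}

Theorem \ref{th2} follows from a result for arbitrary alphabets. Its hypothesis says that the Lagrangian of (\ref{rdc}) has finitely many nondegenerate optimizers, and that these can be told apart by the posterior of $X$. We state it with convex envelopes, in the manner of \cite{WW}.

Let $W$ have positive entries and put $\omega=\frac12\min_{x,y}W(y|x)$. Consider channels $p$ with $W_p(y|x)\ge\omega$. Let $w=(w_1,w_2,w_3)$ be a probability vector and let $Q$ be a distribution on $\mathcal Y$ with all $Q(y)\ge\omega$. For distributions $\pi$ on $\mathcal X$ and $\nu$ on $\mathcal Y$, define
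\begin{align}
q_{\pi,\nu}(x,y)&=\pi(x)W_p(y|x)\,\nu(y)/(\pi W_p)(y)\label{atom}\\
\Lambda(\pi,\nu)&=w_2I_{q_{\pi,\nu}}(X;Y)-w_3H_{q_{\pi,\nu}}(Y|X)\\
G(\pi)&=(w_1+w_2)\sum_x\pi(x)D(W_p(\cdot|x)\|Q)-w_3H_\pi(Y|X)\nonumber\\
&\qquad+w_1[I_\pi(X;S)-I_\pi(X;Y)]\\
\Phi(\pi)&=G(\pi)-\min_{\E\nu=\pi W_p}\E\,\Lambda(\pi,\nu).
\end{align}
The subscript $\pi$ refers to the channel $p$ with input distribution $\pi$. The minimum is over finitely supported random $\nu$. We call $(w,Q)$ a \emph{multiplier} if it minimizes
\begin{equation}
\mathcal D(w,Q)=w_3R_1+(w_2+w_3)R_2+\max_\pi\Phi(\pi).
\end{equation}

\begin{Def}\label{reg}
The triple $(W,R_1,R_2)$ is \emph{regular} if, for $p=p_W$, every multiplier satisfies the following conditions.
\begin{enumerate}
\item[(a)] $w_2>0$, and $\Phi$ has finitely many maximizers, all with positive entries.
\item[(b)] For each maximizer $\pi$, the function $\Lambda(\pi,\cdot)$ has an affine minorant whose points of contact are affinely independent and have positive entries. The Hessian of $\Lambda(\pi,\cdot)$ is positive definite at these points, and $\pi W$ is a convex combination of all of them with positive weights.
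\item[(c)] The Hessian of $\Phi$ is negative definite at each maximizer.
\item[(d)] As $\pi$ runs over the maximizers and $\nu$ over the corresponding points of contact, the $X$-marginals of $q_{\pi,\nu}$ are all different.
\end{enumerate}
\end{Def}
Hessians are taken within the probability simplex. The proof of Lemma \ref{growth} shows that (b) makes $\Phi$ smooth near its maximizers, so (c) is meaningful.

\begin{Theo}\label{th3}
If $W$ has positive entries and $(W,R_1,R_2)$ is regular, then $C=\RDC$ for all $(p,R_1',R_2')$ in a neighborhood of $(p_W,R_1,R_2)$.
\end{Theo}

\section{The Achievability}\label{ach}
For $p$ close to $p_W$, the matrix $A_p$ is close to the identity. Thus $B_p=A_p^{-1}W_p$ has unit row sums and entries at least $\omega$, and $Y$ is a stochastically degraded version of $S$. We show that $\RDC$ is achievable for every channel that is degraded in this sense. The scheme is that of \cite{KU}, with a decoding step added at the strong relay. Fix a joint distribution. Degradedness gives
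\begin{equation}
I(U;Y)\le I(U;S),\qquad I_2\le I_1\le I(X;S).
\end{equation}
We first achieve any rate $R'\in[I_2,I_1]$ with link rates $(I_2+I_3,\ R'-I_2)$. We omit the usual arbitrarily small rate margins.

\emph{Codebook}: Split the message into $(M_a,M_b,M_c)$, with rates $I(U;Y)$, $R'-I_2$ and $I(X;Z|U)$. Draw cloud centers $u^n(m_a)$ according to $p(u)$, and satellites $x^n(m_a,m_b,m_c)$ according to $p(x|u)$.

\emph{Weak relay}: It decodes $M_a$ and covers $Y^n$ by a word $Z^n$ from a codebook of rate $I(Y;Z|U)$ attached to $u^n(M_a)$. It sends both indices, at total rate $I(U;Y)+I(Y;Z|U)=I_2+I_3$.

\emph{Strong relay}: It decodes $M_a$, whose rate is at most $I(U;S)$. It then decodes $(M_b,M_c)$, whose rate $R'-I(U;Y)$ is at most $I(X;S|U)$. It sends $M_b$.

\emph{Receiver}: Knowing $M_a$, $M_b$ and $Z^n$, it finds $M_c$ by joint typicality.

\emph{Probability of error}: Each step succeeds with high probability by the packing, covering and Markov lemmas \cite{EGK}. We combine the steps by a union bound, so the dependence between the two noises plays no role.

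A second scheme uses only the strong relay. It achieves any rate $R''\in[0,I_1]$ with link rates $(0,R'')$.

Now let $R$ be at most the minimum in (\ref{rdc}). If $R\le R_2$, the second scheme suffices. Otherwise, use the first scheme for a fraction $t=(R-R_2)/I_2\in(0,1]$ of the time and the second for the rest. Since $tI_2\le R\le I_1$, we can choose $R'$ and $R''$ with $tR'+(1-t)R''=R$. The link rates are then $t(I_2+I_3)\le R-R_2+I_3\le R_1$ and $R-tI_2=R_2$.

\section{The Converse}
We prove Theorem \ref{th3}. We reduce the problem to a physically degraded channel and obtain a single-letter bound for that channel. This bound differs from the achievable expression by two correction terms. We then show that the corrections cannot raise the maximum. Throughout, $p$ is close enough to $p_W$ that $W_p$ and $B_p$ have entries at least $\omega$.

Given $(U,Z)$, let $\theta=(\pi,\nu)$ be the random pair with $\pi=p(x|U)$ and $\nu=p(y|U,Z)$. The conditional distribution of $(X,Y)$ given $(U,Z)$ is $q_{\pi,\nu}$, and $\E[\nu|U]=\pi W_p$. Every finitely supported random $\nu$ with this mean arises from some $p(z|u,y)$. Since
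\begin{equation}
I_1=I(X;Y)+I(X;S|U)-I(X;Y|U),\qquad I_2=I(X;Y)-I(X;Y|U,Z)
\end{equation}
we have
\begin{equation}\label{ident}
w_1I_1+w_2I_2-w_3I_3=\E[G(\pi)-\Lambda(\pi,\nu)]-(w_1+w_2)D(P_Y\|Q).
\end{equation}

\begin{Lem}\label{dual}
$\RDC=\min_{w,Q}\mathcal D(w,Q)$, and $\mathcal D$ is jointly continuous in $(p,R_1,R_2,w,Q)$.
\end{Lem}
\begin{Pf}
By Carath\'eodory's theorem, $\Phi(\pi)$ is the maximum of a jointly continuous function over test channels with $|\mathcal Y|$ outputs. So $\Phi$ and $\mathcal D$ are jointly continuous in all their arguments.

The set of vectors dominated by some $(I_1,R_2+I_2,R_1+R_2-I_3)$ is convex, because a time-sharing variable can be included in $U$. Hence
\[
\RDC=\min_w\big[w_3R_1+(w_2+w_3)R_2+\sup(w_1I_1+w_2I_2-w_3I_3)\big].
\]
By (\ref{ident}), the inner supremum equals the supremum over distributions of $\pi$ of $\min_Q\E\,\Phi(\pi)$. The quantity $\E\,\Phi(\pi)$ is linear in that distribution, and it is convex and continuous in $Q$, which ranges over a compact convex set. By the minimax theorem, the supremum is $\min_Q\max_\pi\Phi(\pi)$.
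\end{Pf}

The next lemma shows that the strong relay must forward a large amount of noise in order to gain a small amount over decoding. Its first step follows the single-letterization in \cite{EGN,GLL}.

\begin{Lem}\label{strong}
For every $\kappa>0$ there is a neighborhood of $p_W$ in which, for every $n$, every distribution of $X^n$ and every function $L$ of $S^n$,
\begin{equation}
I(X^n;Y^n,L)\le I(X^n;S^n)+\kappa H(L|X^n,Y^n).
\end{equation}
\end{Lem}
\begin{Pf}
Put $V_i=(L,Y^{i-1},S_{i+1}^n)$. We have
\begin{align}
I(X^n;Y^n,L)-I(X^n;S^n)&=I(X^n;Y^n|L)-I(X^n;S^n|L)\nonumber\\
&\overset{1}{=}\sum_{i=1}^n[I(X^n;Y_i|V_i)-I(X^n;S_i|V_i)]\nonumber\\
&\overset{2}{\le}\sum_{i=1}^n[I(X_i;Y_i|V_i)-I(X_i;S_i|V_i)]\\
H(L|X^n,Y^n)&=\sum_{i=1}^nI(L;S_i|X^n,Y^n,S_{i+1}^n)\overset{3}{\ge}\sum_{i=1}^nI(V_i;S_i|X_i,Y_i)
\end{align}
where
\begin{enumerate}
\item The $i$th term is $I(X^n;Y^i,S_{i+1}^n|L)-I(X^n;Y^{i-1},S_i^n|L)$, so the sum telescopes.
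\item $(X^n,V_i)\to(X_i,S_i)\to Y_i$ is a Markov chain, so $I(X^n;Y_i|V_i,X_i)\le I(X^n;S_i|V_i,X_i)$.
\item Given $(X_i,Y_i)$, the symbol $S_i$ is independent of $(X^n,Y^n,S_{i+1}^n)$.
\end{enumerate}
Given $V_i=v$, the distribution of $(X_i,S_i,Y_i)$ has the form $q(x,s)p(y|x,s)$. It therefore suffices to prove, for every distribution $q$ of this form, that
\begin{equation}\label{pointwise}
I_q(X;Y)-I_q(X;S)\le\kappa\,\E_q\ln\frac{q(S|X,Y)}{p(S|X,Y)}.
\end{equation}

Fix $\eta>0$ so small that $\hat A^{-1}\hat W$ exists and has entries at least $\omega$ whenever the stochastic matrices $\hat A$ and $\hat W$ are entrywise within $2\eta$ of the identity and of $W$, respectively. Let $0<\epsilon'<\eta$. Take $p$ so close to $p_W$ that, for all $x$ and $y$,
\[
|p(y|x,S=x)-W(y|x)|\le\eta,\qquad p(S\ne x|x,y)\le\epsilon'.
\]
Call $x$ \emph{good} if $q(x)>0$ and $q(S\ne x|x)\le\eta$. Let $q_{\mathrm{bad}}$ be the probability that $X$ is not good. By data processing, the expectation in (\ref{pointwise}) is at least $q_{\mathrm{bad}}D_{\mathrm b}(\eta\|\epsilon')$, where $D_{\mathrm b}$ is the binary divergence.

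For good $x$, let the $x$th rows of $\hat A$ and $\hat W$ be $q(s|x)$ and $q(y|x)$. For the other $x$, use the rows of the identity and of $W$. Let $Y'$ be obtained by passing $S$ through the channel $\hat A^{-1}\hat W$. Given a good $x$, the variables $Y'$ and $Y$ have the same distribution. Also, $P_{Y'}(y)\ge\omega$ for all $y$. Hence
\[
I_q(X;Y)\le\sum_xq(x)D(q_{Y|X=x}\|P_{Y'})\le I(X;Y')+q_{\mathrm{bad}}\ln\frac1\omega\le I_q(X;S)+q_{\mathrm{bad}}\ln\frac1\omega.
\]
So (\ref{pointwise}) holds once $\epsilon'$ is small enough that $\kappa D_{\mathrm b}(\eta\|\epsilon')\ge\ln(1/\omega)$.
\end{Pf}

\begin{Lem}\label{single}
Let the channel be physically degraded, $p(y,s|x)=A(s|x)B(y|s)$. For every $w$, every distribution of $X^n$ and every function $J$ of $Y^n$, there is a distribution $p(u,x)p(y,s|x)p(z|u,y)$ such that
\begin{multline}\label{outer}
\frac1n\big[w_1I(X^n;S^n)+w_2I(X^n;J)-w_3H(J|X^n)\big]\\
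\le w_1I_1+w_2I_2-w_3I_3-w_2I(S;U|Z)+(w_2+w_3)I(S;U|Z,X).
\end{multline}
\end{Lem}
\begin{Pf}
Put $U_i=(Y^{i-1},S_{i+1}^n)$ and $Z_i=(J,S_{i+1}^n)$. Given $S_{i+1}^n$, the outputs $Y_{i+1}^n$ are independent of $(X_i,S_i,Y^i)$. Thus $(U_i,X_i,S_i,Y_i,Z_i)$ has a distribution of the required form. We have
\begin{align}
I(X^n;S^n)&\overset{1}{=}H(Y^n)+\sum_{i=1}^n[H(S_i|U_i)-H(Y_i|U_i)-H(S_i|X_i)]\nonumber\\
&\le\sum_{i=1}^n[I(U_i;Y_i)+I(X_i;S_i|U_i)]\label{s1}\\
I(X^n;J)&\overset{2}{=}I(X^n;S^n)-I(X^n;S^n|J)\le I(X^n;S^n)-\sum_{i=1}^nI(X_i;S_i|Z_i)\label{s2}\\
H(J|X^n)&=\sum_{i=1}^n[I(J;S_i|X^n,S_{i+1}^n)+I(J;Y_i|X^n,S^n,Y^{i-1})]\nonumber\\
&\overset{3}{\ge}\sum_{i=1}^n[I(Z_i;S_i|X_i)+I(Z_i;Y_i|X_i,S_i,U_i)]\label{s3}
\end{align}
where
\begin{enumerate}
\item $H(S_i|U_i)-H(Y_i|U_i)=H(Y^{i-1},S_i^n)-H(Y^i,S_{i+1}^n)$ telescopes, as in \cite[Lemma 7]{CK}.
\item $X^n\to S^n\to J$ is a Markov chain.
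\item Given $X_i$, the symbol $S_i$ is independent of $(X^n,S_{i+1}^n)$. Given $(X_i,S_i)$, the symbol $Y_i$ is independent of $(X^n,S^n,Y^{i-1})$.
\end{enumerate}
For a single letter, $X\to(S,U)\to Z$ gives $I(X;S|U,Z)=I_1-I_2$. Expanding $I(X,U;S|Z)$ in two ways yields
\begin{equation}
I(X;S|Z)=I_1-I_2+I(S;U|Z)-I(S;U|Z,X).
\end{equation}
Also, $I(Z;S|X)+I(S;U|Z,X)=I(Z;S|X,U)$ and $I(Z;S,Y|X,U)=I_3$, so
\begin{equation}
I(Z;S|X)+I(Z;Y|X,S,U)=I_3-I(S;U|Z,X).
\end{equation}
Insert these identities in (\ref{s2}) and (\ref{s3}), bound $I(X^n;S^n)$ by (\ref{s1}), form the weighted sum, and choose the index $i$ with the largest term.
\end{Pf}

When $S=X$, the last term of (\ref{outer}) vanishes and we recover the converse of \cite{KU}. For $S\neq X$ that term must be paid for. Part of the payment comes from the term $-w_2I(S;U|Z)$, and the next lemma supplies the rest. Distances are Euclidean.

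\begin{Lem}\label{growth}
Suppose that $(w^0,Q^0)$ satisfies (a)--(c) of Definition \ref{reg}, and let $\Theta^0$ be the set of pairs $(\pi,\nu)$ described in (d). There is a $\gamma>0$ such that, for every $(p,w,Q)$ close enough to $(p_W,w^0,Q^0)$, there is a finite set $\Theta$ for which
\begin{equation}\label{quad}
w_1I_1+w_2I_2-w_3I_3\le\max_\pi\Phi(\pi)-\gamma\,\E\dist(\theta,\Theta)^2
\end{equation}
for all $(U,Z)$. The set $\Theta$ consists of the unique local maximizer of $\Phi$ near each original maximizer, paired with its points of contact. Its elements correspond one-to-one to those of $\Theta^0$, and tend to them as $(p,w,Q)\to(p_W,w^0,Q^0)$.
\end{Lem}
\begin{Pf}
Fix an original maximizer $\pi^0$ with $k$ points of contact. Represent affine functions on the simplex by linear forms $l$ on $\mathbb R^{\mathcal Y}$. Consider the square system
\begin{equation}
\nabla_\nu\Lambda(\pi,\nu_j)=\nabla l,\qquad\Lambda(\pi,\nu_j)=l(\nu_j),\qquad\sum_{j=1}^k\alpha_j\nu_j=\pi W_p
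\end{equation}
in the unknowns $l$, $\nu_1,\dots,\nu_k$ and $\alpha_1,\dots,\alpha_k$, with gradients taken within the simplex. Condition (b) provides a solution at the unperturbed parameters. Let $\mathsf H_j$ be the Hessians in (b). A vector in the kernel of the Jacobian satisfies
\[
\mathsf H_j\dot\nu_j=\nabla\dot l,\qquad\dot l(\nu_j)=0,\qquad\sum_j(\dot\alpha_j\nu_j+\alpha_j\dot\nu_j)=0.
\]
Applying $\dot l$ to the last equation gives $\sum_j\alpha_j\dot\nu_j^T\mathsf H_j\dot\nu_j=0$. Hence every $\dot\nu_j$ is zero. It follows that $\dot l=0$, and then that every $\dot\alpha_j$ is zero by affine independence. By the implicit function theorem, the solution depends smoothly on $(\pi,W_p,w)$ near $(\pi^0,W,w^0)$, and the $\alpha_j$ stay positive.

For these parameters there is a uniform $\gamma_1>0$ such that, for all $\nu$,
\begin{equation}\label{g1}
\Lambda(\pi,\nu)-l(\nu)\ge\gamma_1\min_j|\nu-\nu_j(\pi)|^2.
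\end{equation}
Near the points of contact, this follows from the positive definite Hessians. Away from them, it follows from the strict inequality in the unperturbed problem and uniform continuity. Therefore $\Phi(\pi)=G(\pi)-l(\pi W_p)$ near $\pi^0$, and $\Phi$ is smooth there. Its derivatives in $\pi$ are continuous in $(p,w,Q)$. For the term $I_\pi(X;S)$, this is seen by writing it as $H(\pi A_p)-\sum_x\pi(x)H(A_p(\cdot|x))$.

By (c), on a small fixed ball around $\pi^0$ the perturbed $\Phi$ is uniformly strongly concave. It has a unique maximizer $\pi'$ there, which tends to $\pi^0$, and
\begin{equation}\label{g2}
\Phi(\pi)\le\max\Phi-\gamma_2|\pi-\pi'|^2
\end{equation}
for a uniform $\gamma_2>0$. Let $\Theta$ consist of all the pairs $(\pi',\nu_j(\pi'))$ obtained in this way.

The maps $\nu_j(\cdot)$ are uniformly Lipschitz. So, for $\pi$ in one of the balls and any random $\nu$ with mean $\pi W_p$, (\ref{g1}) and (\ref{g2}) give
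\[
G(\pi)-\E\Lambda(\pi,\nu)\le\max\Phi-\gamma\,\E\dist((\pi,\nu),\Theta)^2.
\]
Outside the balls, $\max\Phi-\Phi(\pi)$ is bounded below by a positive constant, by (a) and continuity. Since distances are bounded, the same inequality holds there with a smaller $\gamma$. Now apply (\ref{ident}).
\end{Pf}

We can now remove the correction terms.

\begin{Lem}\label{absorb}
Suppose that $(w^0,Q^0)$ satisfies (a)--(d) of Definition \ref{reg}. For every $(p,w,Q)$ close enough to $(p_W,w^0,Q^0)$, the right side of (\ref{outer}) for the channel $A_p(s|x)B_p(y|s)$ is at most $\max_\pi\Phi(\pi)$.
\end{Lem}
\begin{Pf}
Let $\epsilon=\max_x(1-A_p(x|x))$. We write $K$ for constants that depend only on $W$, $w^0$ and $Q^0$. For $\theta=(\pi,\nu)$ define
\begin{equation}
g_\theta(s)=\sum_y\frac{B_p(y|s)\nu(y)}{(\pi W_p)(y)},\quad m_\theta(s)=(\pi A_p)(s)g_\theta(s),\quad A_\theta(s|x)=\frac{A_p(s|x)g_\theta(s)}{\sum_{s'}A_p(s'|x)g_\theta(s')}.
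\end{equation}
Then $m_\theta$ is the distribution of $S$ given $(U,Z)$, and $A_\theta$ is its distribution given $(U,Z,X)$. We have $\omega\le g_\theta\le1/\omega$, and both $g_\theta$ and $m_\theta$ are uniformly Lipschitz in $\theta$.

It follows that $A_{\theta'}(s|x)\ge\omega^2A_p(s|x)$ and that $|A_\theta(s|x)-A_{\theta'}(s|x)|\le KA_p(s|x)|\theta-\theta'|$. Summing over $s\ne x$ shows that the difference at $s=x$ is at most $K\epsilon|\theta-\theta'|$. Bounding the divergence by the $\chi^2$ divergence, we get
\begin{equation}
D(A_\theta(\cdot|x)\|A_{\theta'}(\cdot|x))\le K\epsilon|\theta-\theta'|^2.
\end{equation}
Hence, for any pair $\tilde\theta$ that is a function of $Z$ alone,
\begin{equation}\label{small}
I(S;U|Z,X)\le\E\,D(A_\theta(\cdot|X)\|A_{\tilde\theta}(\cdot|X))\le K\epsilon\,\E|\theta-\tilde\theta|^2.
\end{equation}

Let $\bar m=p(s|Z)$, and let $\tilde\theta$ be the element of $\Theta$ for which $m_{\tilde\theta}$ is nearest to $\bar m$. Let $\hat\theta$ be the element of $\Theta$ nearest to $\theta$. By (d) and continuity, the distributions $m_{\theta'}$ with $\theta'\in\Theta$ are at distance at least some fixed $\Delta>0$ from each other. If $\tilde\theta=\hat\theta$, then $|\theta-\tilde\theta|=\dist(\theta,\Theta)$. Otherwise
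\[
\Delta\le|m_{\tilde\theta}-m_{\hat\theta}|\le2|m_{\hat\theta}-\bar m|\le K\dist(\theta,\Theta)+2|m_\theta-\bar m|.
\]
Since distances are bounded, in both cases $|\theta-\tilde\theta|\le K(\dist(\theta,\Theta)+|m_\theta-\bar m|)$. By Pinsker's inequality, $\E|m_\theta-\bar m|^2\le2I(S;U|Z)$. Thus (\ref{small}) gives
\begin{equation}\label{key}
I(S;U|Z,X)\le K\epsilon\,\big[\E\dist(\theta,\Theta)^2+I(S;U|Z)\big].
\end{equation}
Once $K\epsilon\le\min\{\gamma,w_2\}$, the lemma follows from (\ref{quad}) and (\ref{key}).
\end{Pf}

\emph{Proof of Theorem \ref{th3}}: By Section \ref{ach}, it is enough to show that $C\le\RDC$. Suppose that this fails along a sequence of triples $(p,R_1',R_2')$ tending to $(p_W,R_1,R_2)$. Choose a multiplier $(w,Q)$ for each triple. By compactness and Lemma \ref{dual}, a subsequence converges to a multiplier $(w^0,Q^0)$ of the limit. Take a triple far enough along this subsequence that Lemma \ref{absorb} applies, Lemma \ref{strong} applies with $\kappa=w_2^0/2$, and $w_2\ge\kappa$.

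Consider a reliable sequence of codes of rate $R$ for this triple, and put $H_0=H(L|X^n,Y^n)$. Fano's inequality gives $nR\le I(X^n;J,L)+o(n)$. Up to $o(n)$ terms, we obtain
\begin{align}
nR&\le I(X^n;S^n)+\kappa H_0\\
nR&\le I(X^n;J)+nR_2'-H_0\\
nR&\le nR_1'-H(J|X^n)+nR_2'-H_0.
\end{align}
The first bound is Lemma \ref{strong}. The second uses $I(X^n;L|J)\le H(L)-H_0$. The third uses, in addition, $I(X^n;J)=H(J)-H(J|X^n)$. Add the three bounds with weights $w_1,w_2,w_3$. The coefficient of $H_0$ is not positive, so
\begin{equation}
R\le w_3R_1'+(w_2+w_3)R_2'+\frac1n\big[w_1I(X^n;S^n)+w_2I(X^n;J)-w_3H(J|X^n)\big]+o(1).
\end{equation}
Both the bracket and $\Phi$ depend on the channel only through its two marginals. We may therefore evaluate the bracket for the physically degraded channel $A_p(s|x)B_p(y|s)$. Lemmas \ref{single}, \ref{absorb} and \ref{dual} give $R\le\mathcal D(w,Q)=\RDC$, a contradiction. \hfill$\square$

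\section{The Binary Channel}
In this section $X$ and $Y$ take the values $\pm1$, $\rho=1-2\delta$, and $p_0(x,y)=(1+\rho xy)/4$. For $a,b\in[-1,1]$, put $\xi=\rho ab$ and
\begin{equation}\label{qab}
q(x,y)=\frac{(1+ax)(1+by)(1+\rho xy)}{4(1+\xi)}.
\end{equation}
These are exactly the distributions (\ref{atom}) for the BSC. The mean of $\pi$ is $a$, and the mean of $\nu$ is $(b+\rho a)/(1+\xi)$. Define
\begin{equation}
D_1=\E_q\ln\frac{q(X|Y)}{p_0(X|Y)},\qquad D_2=\E_q\ln\frac{q(Y|X)}{p_0(Y|X)}.
\end{equation}
Fix $r\in(0,1/2)$, and put
\begin{equation}\label{lam}
\beta=1-2r,\qquad\lambda=\frac{\rho\artanh(\rho\beta)}{\artanh\beta-\rho\artanh(\rho\beta)}=-\frac{1}{d'(r)}\,\frac{\partial}{\partial r}h(r*\delta)>0.
\end{equation}
The inequality $T\ge0$ in the next lemma is, up to notation, one conjectured by Liu, Cuff and Verd\'u \cite{LCV}.

\begin{Lem}\label{binary}
There is a number $\mu$, depending only on $\delta$ and $r$, such that
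\begin{equation}
T(a,b)=I_q(X;Y)+\lambda(D_1+D_2)-[h(r*\delta)-h(\delta)+\lambda d(r)]+\mu(\E_q[XY]-\rho)
\end{equation}
is nonnegative on $[-1,1]^2$. It vanishes exactly at $(\pm\beta,0)$ and $(0,\pm\beta)$, and its Hessian is positive definite at these four points.
\end{Lem}
\begin{Pf}
\emph{Series expansion}. Put
\[
c_k=\frac1{2k}\Big(\frac1{2k-1}-\frac{\xi}{2k+1}\Big)>0,\qquad\Psi(v)=\sum_{k\ge1}c_kv^{2k}.
\]
For $v,v'\in[-1,1]$ with $vv'=\xi$, the power series of $(1+v)\ln(1+v)$ gives
\begin{equation}\label{ser}
\frac12\sum_{x=\pm1}(1+vx)(1+v'x)\ln(1+vx)=\xi+\Psi(v).
\end{equation}
Each of $X$, $Y$ and $XY$ has a distribution of the form $(1+vx)(1+v'x)/(2+2\xi)$, with $\{v,v'\}$ equal to $\{a,\rho b\}$, $\{b,\rho a\}$ and $\{\rho,ab\}$, respectively. Moreover,
\[
I_q(X;Y)=\E_q\ln\frac{(1+\rho XY)(1+\xi)}{(1+\rho bX)(1+\rho aY)},\quad D_1=\E_q\ln\frac{1+aX}{1+\rho aY},\quad D_2=\E_q\ln\frac{1+bY}{1+\rho bX}.
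\]
Applying (\ref{ser}) to each logarithm, with $(v,v')=(\xi,1)$ for $\ln(1+\xi)$, we obtain
\begin{align}
(1+\xi)I_q(X;Y)&=\sum_kc_k\rho^{2k}(1-a^{2k})(1-b^{2k})\label{serI}\\
(1+\xi)(D_1+D_2)&=\sum_kc_k(1-\rho^{2k})(a^{2k}+b^{2k}).\label{serD}
\end{align}
Define
\begin{equation}
P_\xi(v)=\sum_kc_k\big[\rho^{2k}(1-v^{2k})+\lambda(1-\rho^{2k})v^{2k}\big]=F(v)-\xi N(v)
\end{equation}
where $F$ and $N$ do not depend on $\xi$. Since $\sum_kv^{2k}/(2k(2k-1))=\ln2-h((1-v)/2)$, we have $F(\beta)=h(r*\delta)-h(\delta)+\lambda d(r)$, and (\ref{lam}) says that $F'(\beta)=0$. Also, $\E_q[XY]-\rho=(1-\rho^2)ab/(1+\xi)$. Choosing $\mu=\rho(F(\beta)+N(\beta))/(1-\rho^2)$, we get
\begin{equation}\label{Tform}
(1+\xi)T=(1+\xi)[I_q(X;Y)+\lambda(D_1+D_2)]-P_\xi(\beta).
\end{equation}

\emph{Reduction to one variable}. Define $v\in[0,1]$ by $1-v^2=(1-a^2)(1-b^2)$. Then
\begin{equation}\label{trials}
(1-a^{2k})(1-b^{2k})\ge1-v^{2k}.
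\end{equation}
Indeed, consider $k$ independent trials of two independent events with probabilities $a^2$ and $b^2$. The left side is the probability that each event fails in some trial. The right side is the probability that both fail in the same trial.

Next put $e_k=2kc_k(1-\rho^{2k})$. This is the product of $(1-\rho^{2k})/k$ and $k/(2k-1)-\xi k/(2k+1)$. Both factors are positive and decreasing in $k$ when $|\xi|<1$, so $e_k$ decreases to $0$. With $\mathcal L_j(u)=\sum_{k\le j}u^k/k$, summation by parts gives
\[
\sum_kc_k(1-\rho^{2k})u^k=\frac12\sum_{j\ge1}(e_j-e_{j+1})\mathcal L_j(u).
\]
As a function of $-\ln(1-u)$, each $\mathcal L_j$ has derivative $1-u^j$. It is therefore concave and vanishes at $0$, hence subadditive. Thus $\mathcal L_j(a^2)+\mathcal L_j(b^2)\ge\mathcal L_j(v^2)$, and for $j=1$ the difference is $a^2b^2$. Furthermore,
\[
e_1-e_2=(1-\rho^2)\Big[1-\frac\xi3-(1+\rho^2)\Big(\frac13-\frac\xi5\Big)\Big]\ge(1-\rho^2)\frac{5+\xi}{15}.
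\]
Put $\ell=\lambda(1-\rho^2)/\rho^2$. Combining these facts with (\ref{serI})--(\ref{trials}), we obtain
\begin{equation}\label{margin}
(1+\xi)T\ge\frac{5+\xi}{30}\,\ell\xi^2-\Gamma,\qquad\text{where}\quad\Gamma=P_\xi(\beta)-\min_{0\le v\le1}P_\xi(v).
\end{equation}

\emph{Properties of $F$ and $N$}. Let $f=F''$ and $M(v)=\int_0^vt^2f(t)\,dt$. Termwise differentiation gives
\begin{equation}
f(t)=\frac{\rho^2(t^2-1+\ell)}{(1-t^2)(1-\rho^2t^2)},\qquad N'(v)=\frac{M(v)}{v^2}.
\end{equation}
Since $F'(0)=F'(\beta)=0$, the function $f$ changes sign at $\tau=\sqrt{1-\ell}\in(0,\beta)$. Hence $F'<0$ on $(0,\beta)$ and $F'>0$ on $(\beta,1)$. On $[\tau,1)$ the function $f$ is increasing and convex, being a product of nonnegative functions with these properties. Put
\[
m=\int_0^\tau|f|\,dt=\int_\tau^\beta f\,dt,\qquad\sigma=N'(\beta).
\]
We have $M(\beta)=\int_0^\beta(t^2-\tau^2)f\,dt>0$, and also $M(\beta)=\int_0^\beta(t^2-\beta^2)f\,dt\le\beta^2\int_0^\tau(1-t^2)|f|\,dt$. By the Cauchy--Schwarz inequality,
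\begin{equation}\label{cs}
\sigma^2\le m\int_0^\tau(1-t^2)^2|f|\,dt\le m\int_0^\tau(\tau^2-t^2)\,dt=\frac23\tau^3m.
\end{equation}
Since $\tau^3(\beta-\tau)\le\tau^3\ell/(1+\tau)\le\ell/2$, it follows that
\begin{equation}\label{cs2}
\sigma^2(\beta-\tau)/m\le\ell/3.
\end{equation}

\emph{The case $\xi<0$}. The derivative $P_\xi'=F'+|\xi|N'$ is negative on $(0,\tau]$ and positive on $[\beta,1)$. So the minimum of $P_\xi$ lies in $[\tau,\beta]$. On this interval $M(v)\le f(v)v^3/3$, so $N''=f-2M/v^3\ge0$ and $N'\le\sigma$. The ratio
\[
\frac{F(v)-F(\beta)}{(\beta-v)^2}=\int_0^1yf(v+y(\beta-v))\,dy
\]
increases with $v$ there. Since $f(t)/(t-\tau)$ is increasing, we also have $F(\tau)-F(\beta)=\int_\tau^\beta(t-\tau)f\,dt\ge\frac23(\beta-\tau)m$. Therefore, by (\ref{cs2}),
\begin{equation}\label{neg}
\Gamma\le\max_{y\ge0}\Big[|\xi|\sigma y-\frac{2my^2}{3(\beta-\tau)}\Big]=\frac{3\xi^2\sigma^2(\beta-\tau)}{8m}\le\frac{\ell\xi^2}{8}.
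\end{equation}

\emph{The case $\xi>0$}. Integration by parts gives $M(v)=v^2F'(v)+E(v)$, where $E(v)=-2\int_0^vtF'(t)\,dt$. The function $E$ is positive on $(0,\beta]$ and has its maximum $\sigma\beta^2$ at $\beta$. Thus $P_\xi'=(1-\xi)F'-\xi E/v^2$ is negative on $(0,\beta]$, and on $[\beta,1)$ it is at least $(1-\xi)f(\beta)(v-\beta)-\xi\sigma$. Hence
\begin{equation}\label{two}
\Gamma\le\min\Big\{\frac{\xi^2\sigma^2}{2(1-\xi)f(\beta)},\ \xi\sigma(1-\beta)\Big\}.
\end{equation}
Convexity gives $m\le f(\beta)(\beta-\tau)/2$. By (\ref{cs2}), the first term is at most $\ell\xi^2/(12(1-\xi))$.

For the second term, put $z=(1-\beta^2)/\ell\in(0,1)$. Substituting $y=1-t^2$,
\[
m\le\int_\tau^\beta\frac{t^2-\tau^2}{(1-t^2)^2}\,dt\le\frac1{2\tau}\int_{z\ell}^{\ell}\frac{\ell-y}{y^2}\,dy=\frac1{2\tau}\Big(\frac1z-1+\ln z\Big).
\]
By (\ref{cs}), $\sigma^2z^2\le\tau^2\phi(z)/3$, where $\phi(z)=z-z^2+z^2\ln z$. The derivative $\phi'(z)=1-z+2z\ln z$ is convex, positive near $0$, negative at $1/3$ and zero at $1$. So $\phi$ has its maximum at a critical point $z_0<1/3$, and there $\phi(z_0)=z_0(1-z_0)/2<1/9$. It follows that
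\[
\sigma(1-\beta)=\frac{\sigma z\ell}{1+\beta}\le\frac{\tau\ell}{\sqrt{27}\,(1+\beta)}<\frac{\ell}{10}.
\]
Thus (\ref{two}) gives
\begin{equation}\label{pos}
\Gamma\le\ell\xi^2\min\Big\{\frac1{12(1-\xi)},\ \frac1{10\xi}\Big\}.
\end{equation}

\emph{Conclusion}. For $\xi<0$, we have $(5+\xi)/30-1/8\ge1/120$. For $\xi>0$, use the first term in (\ref{pos}) when $\xi\le6/11$ and the second term otherwise. The difference from $(5+\xi)/30$ is smallest at $\xi=6/11$, where it equals $61/330-11/60=1/660$. By (\ref{margin}), (\ref{neg}) and (\ref{pos}),
\begin{equation}\label{final}
(1+\xi)T(a,b)\ge\ell\rho^2a^2b^2/660.
\end{equation}
On the axes, $T(v,0)=T(0,v)=F(v)-F(\beta)$. This is nonnegative, vanishes only at $v=\pm\beta$, and has second derivative $f(\beta)>0$ there. So $T$ has exactly the four stated zeros. At each of them, the Hessian is positive along the axis, and by (\ref{final}) it is positive in every other direction.
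\end{Pf}

\emph{Proof of Theorem \ref{th1}}: By \cite{KU} and Section \ref{ach}, $C=\RDC$ for $p=p_W$. Consider the following choice of $(U,Z)$, in which $X$ is uniform and $U$ also records which of two modes is used.
\begin{itemize}
\item With probability $\alpha$, the input $X$ is obtained from a uniform bit $U$ through a BSC$(r_1)$, and $Z$ is constant.
\item With probability $1-\alpha$, the variable $U$ is constant, and $Z$ is obtained from $Y$ through a BSC$(r_2)$.
\end{itemize}
When the marginal channels are BSC$(\delta)$ and BSC$(\epsilon)$, the three terms in (\ref{rdc}) are the right sides of (\ref{b1})--(\ref{b3}). For $\epsilon=0$ and $r_1=r_2=r$, they are
\[
\ln2-\alpha d(r),\qquad R_2+\ln2-h(r*\delta),\qquad R_1+R_2-(1-\alpha)d(r).
\]
Maximizing their minimum over $\alpha$ gives the minimum in (\ref{closed}).

Conversely, take any $(U,Z)$. Given $(U,Z)$, the pair $(X,Y)$ has a distribution of the form (\ref{qab}). On average, $D_1$ equals $h(\delta)-H(X|Y,U)$ and $\E_q[XY]$ equals $\rho$. Hence
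\[
I_1=H(Y)-\E D_1,\qquad I_2=H(Y)-h(\delta)-\E I_q(X;Y),\qquad I_3=\E D_2.
\]
Put $d_0=\ln2-I_1+I_3\ge0$. Averaging $T\ge0$ and using $H(Y)\le\ln2$, we get
\begin{equation}
I_2\le\ln2-h(r*\delta)+\lambda\,(d_0-d(r))
\end{equation}
for every $r\in(0,1/2)$. It follows that some $r\in[0,1/2]$ satisfies both $d(r)\le d_0$ and $I_2\le\ln2-h(r*\delta)$. Indeed, if $0<d_0<h(\delta)$, solve $d(r)=d_0$. If $d_0=0$, let $r\to1/2$. If $d_0\ge h(\delta)$, take $r=0$ and use $I_2\le I(X;Y)$. For this $r$, the minimum in (\ref{rdc}) is at most each term in (\ref{closed}). For the last term, average $I_1$ and $R_1+R_2-I_3$. This proves (\ref{closed}).

The cut-set bound is $\min\{\ln2,\,R_1+R_2,\,R_2+\ln2-h(\delta)\}$. The third term in (\ref{closed}) strictly decreases in $r$ and the fourth strictly increases. If they do not cross in $(0,1/2)$, then $r=0$ or $r=1/2$ attains the cut-set bound. So if $C$ is below that bound, both terms equal $C$ at some $r\in(0,1/2)$. The positive numbers $\ln2-C$ and $R_1+R_2-C$ then add up to $d(r)$, which gives (\ref{region}). Conversely, under (\ref{region}) both terms equal $\ln2-\alpha d(r)$, and this is below the cut-set bound. \hfill$\square$

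\medskip
\emph{Proof of Theorem \ref{th2}}: We first check that $(W,R_1,R_2)$ is regular. Let $(w,Q)$ be a multiplier. For the two-mode choice with $r_1=r_2=r$ and $\alpha$ as in (\ref{region}), all three terms in (\ref{rdc}) equal $C$. By Lemma \ref{dual} and (\ref{ident}), this choice maximizes $w_1I_1+w_2I_2-w_3I_3$, and $(w_1+w_2)D(P_Y\|Q)=0$. Differentiating in $r_1$ and in $r_2$ gives $w_1=w_3=\lambda w_2$, with $\lambda$ as in (\ref{lam}). Hence $w_2>0$, the distribution $Q$ is uniform, and the multiplier is unique.

For fixed $\pi$, the map $b\mapsto\nu$ is a diffeomorphism, and $D_1$, $D_2+H_q(Y|X)$ and $\E_q[XY]$ are affine in $\nu$. So $\Lambda(\pi,\nu)-w_2T(a,b)$ is affine in $\nu$. Also, $G(\pi)$ is a constant plus $w_1H_\pi(X|Y)$, and $\E D_1=h(\delta)-H_\pi(X|Y)$ when $\E\nu=\pi W$. Therefore
\begin{equation}
\Phi(\pi)=\text{constant}-w_2\min_{\E\nu=\pi W}\E\,T(a,b).
\end{equation}
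By Lemma \ref{binary}, the maximizers are $a=0$, with points of contact $b=\pm\beta$, and $a=\pm\beta$, each with the single point of contact $b=0$. Together with the statement on Hessians in that lemma, this gives (a) and (b). By the same lemma and compactness, $T$ is at least a positive multiple of the squared distance to its zeros, which gives (c). The means of $X$ at the four zeros are $\pm\beta$ and $\pm\rho\beta$, which gives (d).

Theorem \ref{th3} now shows that $C=\RDC$ near $p_W$. Both $\RDC$ and the cut-set bound are continuous in $p$, so the strict inequality between them persists.

Finally, let the marginals be BSC$(\delta)$ and BSC$(\epsilon)$ with $\epsilon$ small. The function $\mathcal D$ is convex in $Q$ and invariant under changing all signs, so there is a multiplier with $Q$ uniform. It is close to the unique multiplier found above, so Lemma \ref{growth} applies. By Lemma \ref{dual} and (\ref{quad}), a maximizer of (\ref{rdc}) has $\theta\in\Theta$ with probability one. By local uniqueness, $\Theta$ is invariant under changing signs. It therefore consists of two mirror-image priors, each with one point of contact, and the uniform prior with two mirror-image points of contact. These are the two modes described above. Since $H(Y)\le\ln2$, the three terms in (\ref{rdc}) are at most the right sides of (\ref{b1})--(\ref{b3}) for some $(\alpha,r_1,r_2)$, and the two-mode choice attains these values. \hfill$\square$

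\section{Remarks}
\begin{enumerate}
\item Kang and Ulukus \cite{KU} consider the BSC with $h(\delta)=R_1=R_2=0.5$ bits. They show that its capacity is below the cut-set bound of $1$ bit, and they leave the value open. In (\ref{region}), this example has $\alpha=1/2$ and $h(r)+h(r*\delta)=1$ bit. Thus $r\approx0.068$, and the capacity is
\begin{equation}
C=0.5+h(r)\approx0.858\ \text{bits}.
\end{equation}
For half of the time the noisy relay only decodes, and for the other half it only compresses. Theorem \ref{th2} applies to this example when a little noise is added at the other relay.

\item The combination of DAF and CAF goes back to \cite[Theorem 7]{CEG}. After \cite{KU}, it was shown to be optimal for tree networks in which each node has at most one noisy child \cite{LC}, and for a class of state-dependent orthogonal relay channels \cite{AG}. Conditions under which DAF at both relays is optimal in a broadcast diamond channel are given in \cite{St}. For conditionally independent noisy relays, \cite{WOPS,GLL} improve on the cut-set bound. We know of no earlier result that gives the capacity of the present model, at a value below the cut-set bound, for all broadcast channels in an open set.

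The variable $U_i$ in Lemma \ref{single} is that of \cite{KU} with $S$ in place of $X$. The new steps are to keep the term $I(S;U|Z)$, whose counterpart is dropped in \cite{KU}, and to charge the effect of the second noise to it through (\ref{key}).

\item The results are local. The number $\epsilon_0$ comes from a compactness argument, and we do not claim that it is uniform over the region (\ref{region}). We have verified regularity only for the BSC, and we do not know whether it holds for almost every $W$.

Physical degradedness alone does not imply $C=\RDC$. In the following example all rates are in bits. Let $X$ be binary, let $S$ erase $X$ with probability $1/3$, and let $Y$ erase further symbols of $S$, for a total erasure probability of $1/2$. Take $R_1=0.91$ and $R_2=5/72$. Apply Section \ref{ach} to pairs of channel uses, with uniform inputs and $U=X_1\oplus X_2$. Let $Z=X_1$ if at least one of $Y_1,Y_2$ is unerased, and let $Z$ be an erasure otherwise. Then
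\[
I_1=41/36,\qquad I_2=1,\qquad I_3=h(1/4)<0.82.
\]
So the rate $41/72=R_2+1/2$ is achievable, and it meets the cut-set bound.

Suppose that a single-letter choice achieved this rate. Then $I_2=1/2$, which forces $I(X;Y)=1/2$ and $I(X;Y|U,Z)=0$. Whenever $X$ is not determined by $U=u$, the three values of $Y$ give different posteriors for $X$. In that case $Z$ must determine $Y$, and $I(Y;Z|X,U=u)=1$. Hence $I_3\ge H(X|U)$. On the other hand, $I_1=1/2+H(X|U)/6\ge41/72$ gives $H(X|U)\ge5/12$. We would need $R_1\ge1/2+5/12>0.91$, a contradiction. Thus $\RDC<C$ for this channel.

\item Lemma \ref{binary} is a two-sided strengthening of Mrs.~Gerber's lemma \cite{WZ}. It may be viewed as a binary counterpart of Courtade's strong entropy power inequality \cite{Co}.

It also has a consequence for source problems. Two terminals observe $X$ and $Y$ with distribution $p_0$, and they discuss in public to agree on a secret key. Liu, Cuff and Verd\'u \cite{LCV} show that the achievable pairs of key rate $R_K$ and total discussion rate $R_D$ form the closure of the set of pairs with
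\begin{equation}
R_K\le I(X;Y)-I(X;Y|\Pi),\qquad R_D\ge I(\Pi;X|Y)+I(\Pi;Y|X).
\end{equation}
Here $\Pi$ is a finite sequence of auxiliary variables, each generated from the earlier ones together with either $X$ or $Y$. They conjecture that for this source interaction is no more efficient than one-way communication, at any rate.

The probability of a value of $\Pi$ given $(x,y)$ is a function of $x$ times a function of $y$. So the distribution of $(X,Y)$ given $\Pi$ has the form (\ref{qab}). Averaging Lemma \ref{binary} gives
\begin{equation}
I(X;Y|\Pi)+\lambda\,[I(\Pi;X|Y)+I(\Pi;Y|X)]\ge h(r*\delta)-h(\delta)+\lambda d(r).
\end{equation}
Hence $R_D\le d(r)$ implies $R_K\le\ln2-h(r*\delta)$. A single auxiliary variable, obtained from $X$ through a BSC$(r)$, attains this bound. The case $R_D=0$ follows by letting $r\to1/2$, and for $R_D\ge h(\delta)$ one-way communication already gives the largest possible key rate $I(X;Y)$. This proves the conjecture for any number of rounds. We know of no earlier proof.
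\end{enumerate}

\end{document}
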